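\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\title{A Short Proof of Bounded Regret for Linear Dynamics with Unknown Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cost}{\textnormal{\textsc{Cost}}}
\newcommand{\ecost}{\textnormal{\textsc{ECost}}}
\newcommand{\op}{\mathrm{opt}}
\newcommand{\tc}{\mathrm{TC}}

\begin{document}

\maketitle

\begin{abstract}
Carruth proved that a scalar linear system whose control coefficient $b\in\R$ is unknown can be controlled, over a fixed time horizon, at an expected cost within a constant factor of the optimum for known $b$. We give a short proof. Our strategy runs one sequential test and then keeps one feedback gain until the end. A single argument covers all values of the parameters, and it yields an explicit constant.
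\end{abstract}

\section{Introduction}

We study a problem in agnostic control, where a system with an unknown parameter must be steered over a fixed time horizon with no prior information about the parameter. The position $q(t)$ of a particle obeys
\begin{equation}\label{eq: sde}
dq(t) = (aq(t)+bu(t))\,dt + dW(t), \qquad q(0)=q_0,
\end{equation}
where $W$ is a standard Brownian motion. The controller knows the real numbers $a$ and $q_0$ and the horizon $T>0$, but not $b\in\R$. A \emph{strategy} $\sigma$ computes the control $u(t)$ from the positions observed up to time $t$ (see Section \ref{sec: strategies}). Its expected cost is
\[
\ecost(\sigma,b) = \E\bigg[\int_0^T \big(q(t)^2+u(t)^2\big)\,dt\bigg].
\]
The benchmark is $\ecost_\op(b)=\min_\sigma \ecost(\sigma,b)$, the expected cost of an optimal controller who is told $b$. The ratio $\ecost(\sigma,b)/\ecost_\op(b)$ is the multiplicative \emph{regret} of $\sigma$.

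When $b$ is known and $a$ is not, a strategy with bounded regret was found in \cite{bounded}, and strategies with almost optimal regret in \cite{almost, range}. For unknown $b$, Carruth \cite[Theorem 1]{carruth} constructed a strategy whose regret, for $|q_0|\ge 1$, is at most a constant depending only on $q_0$ and $T$. His is the only earlier proof we know of. We prove the result in the following form.

\begin{thm}\label{thm: main}
Let $q_0\neq 0$ and $T>0$, and put $C=48(1+T)^3(1+q_0^{-2})$. For every $a\in\R$, the strategy $\tc$ (``test, then commit'') of Section \ref{sec: tc} satisfies
\[
\ecost(\tc,b)\le C\cdot\ecost_\op(b)\quad\text{for all } b\in\R.
\]
\end{thm}

As in \cite{carruth}, the constant is independent of $a$ and $b$, and it blows up as $q_0\to0$. For $|q_0|\ge1$ it is at most $96(1+T)^3$, so in that range the bound is also uniform in $q_0$.

The proof is short because $\tc$ is a different strategy from the one in \cite{carruth}. That strategy is defined separately in three ranges of $a$. For large positive $a$ it tries up to about $aT$ orders of magnitude of $b$ in turn, and abandons a feedback gain whenever $|q|$ doubles; the analysis has to follow the possible sequences of wrong guesses. We keep three ideas from \cite{carruth}: probe the system with a large control for a short time, follow a successful probe by linear feedback, and switch the control off if probing reveals nothing.

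Here is the idea behind $\tc$. We apply a large constant control and use the \emph{fuel} $s=\int u^2\,dt$ as a clock. On this clock we observe a Brownian motion $Y(s)$ with drift $b$, while the particle stays near $q_0$. We stop when
\begin{equation}\label{eq: boundary}
Y(s)^2=L^2(1+2as),
\end{equation}
where $L$ depends only on $T$, and from then on we use $u=-kq$ with $k=Y(s)/L$. If the fuel reaches $\int_0^Te^{2at}dt$ first, then we have spent roughly what it costs to leave the system alone, and we stop with $k=0$.

Let $\zeta$ be the fuel spent. The proof consists of two estimates.
\begin{itemize}
\item \emph{Testing costs at most a constant times the optimum.} If we replace $Y(s)$ by its mean $bs$, then \eqref{eq: boundary} becomes $b^2s^2=L^2(1+2as)$. Apart from the factor $L^2$, this is the stationary Riccati equation for known $b$. Wald's identity turns this observation into a bound on $\E[\zeta]$.
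\item \emph{Committing costs at most a constant times $\E[\zeta]$.} Completing a square shows that the gain $k$, however misleading the test was, costs at most a constant times $\zeta\exp(B(\zeta)^2/(4\zeta))$, where $B(s)=Y(s)-bs$ is the noise. This random variable has mean at most $3\E[\zeta]$.
\end{itemize}
The second estimate includes the outcomes in which $k$ has the wrong sign or size, so we never need to correct a mistake.

Section \ref{sec: prelim} contains a lemma on Brownian motion, and Section \ref{sec: strategies} recalls what we need about strategies and about $\ecost_\op(b)$. Section \ref{sec: tc} defines $\tc$ and proves Theorem \ref{thm: main}.

Several ingredients are familiar from other settings. Sequential tests go back to Wald \cite{wald}, and square-root boundaries were studied by Breiman \cite{breiman} and Shepp \cite{shepp}. Committing after a sequential test is a standard scheme for bandit problems \cite{gkl}. Our cap on the fuel is the rent-or-buy rule of competitive analysis \cite{kmrs}. Paying for an exponentially costly error with its exponentially small probability is an idea used in \cite{almost}, where the reader will also find references on adaptive control.

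\section{Preliminaries}\label{sec: prelim}

Up to the value of the constant, the following lemma is a case of Kikuchi's ratio inequalities for continuous martingales \cite{kikuchi89, kikuchi91}. We prove it directly.

\begin{lem}\label{lem: ratio}
Let $B$ be a standard Brownian motion and let $\zeta>0$ be a bounded stopping time. Then
\[
\E\big[\zeta\, e^{B(\zeta)^2/(4\zeta)}\big]\le 3\,\E[\zeta].
\]
\end{lem}

\begin{proof}
For $s>0$ and $x\in\R$, let $f(s,x)=se^z$, where $z=x^2/(4s)$. Then $\partial_sf=(1-z)e^z$ and $\partial_x^2f=(\frac12+z)e^z$, so
\[
\partial_sf+\tfrac12\partial_x^2f=\big(\tfrac54-\tfrac z2\big)e^z\le\tfrac12e^{3/2}<3,
\]
the maximum being at $z=3/2$. Let $\zeta_n$ be the minimum of $\zeta$ and the first time that $|B|=n$. Apply It\^o's formula to $f(\frac1n+s,B(s))$ on $[0,\zeta_n]$. The stochastic integral has a bounded integrand, hence mean zero, and therefore
\[
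\E\big[f(\tfrac1n+\zeta_n,B(\zeta_n))\big]\le\tfrac1n+3\,\E[\zeta].
\]
Let $n\to\infty$ and use Fatou's lemma.
\end{proof}

\section{Control Strategies}\label{sec: strategies}

Let $(\cF_t)$ be the filtration of $W$. Following \cite{carruth}, a \emph{strategy} assigns to each $b\in\R$ a pair of processes $q,u$ on $[0,T]$ such that:
\begin{enumerate}[label=(S.\arabic*)]
\item $q$ and $u$ are progressively measurable, $q$ is continuous, and \eqref{eq: sde} holds in integral form.
\item Outside a single null set, whenever two values of $b$ produce the same path $q$ on an interval $[0,t]$, they produce the same $u$ almost everywhere on $[0,t]$.
\item The expected cost is finite for each $b$.
\end{enumerate}

Both estimates in this section are stated in terms of the positive increasing function
\[
G(\alpha)=\int_0^Te^{2\alpha t}\,dt,\qquad \alpha\in\R.
\]

\begin{rmk}\label{rmk: gain}
Starting from position $x$, the feedback $u=-kq$ with constant gain $k$, used for a time at most $T$, has expected cost at most
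\[
(x^2+T)(1+k^2)\,G(a-bk).
\]
Indeed, $q^2+u^2=(1+k^2)q^2$, and with $\alpha=a-bk$ we have, for $t\le T$,
\[
\E[q(t)^2]=x^2e^{2\alpha t}+\int_0^te^{2\alpha r}\,dr\le x^2e^{2\alpha t}+G(\alpha).
\]
\end{rmk}

\begin{lem}\label{lem: opt}
Let $a,b\in\R$ and $\rho=\sqrt{a^2+b^2}$. Then
\[
\ecost_\op(b)\ge\frac{q_0^2}{\rho-a+1/G(a)}.
\]
\end{lem}

\begin{proof}
We recall the classical solution for known $b$ (see \cite{astrom}). The Riccati equation
\[
\kappa'=1+2a\kappa-b^2\kappa^2,\qquad\kappa(0)=0,
\]
has the nonnegative solution $\kappa(t)=(\rho\coth(\rho t)-a)^{-1}$, or $\kappa(t)=t$ if $\rho=0$. For any strategy $\sigma$, It\^o's formula for $\kappa(T-t)q(t)^2$ gives
\[
\ecost(\sigma,b)=\kappa(T)q_0^2+\int_0^T\kappa(t)\,dt+\E\int_0^T\big(u(t)+b\kappa(T-t)q(t)\big)^2dt;
\]
the stochastic integral has mean zero by (S.3). Hence $\ecost_\op(b)\ge\kappa(T)q_0^2$. Since $\rho\ge a$, we also have
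\[
\frac1{\kappa(T)}=\rho-a+\frac1{G(\rho)}\le\rho-a+\frac1{G(a)}.\qedhere
\]
\end{proof}

\section{The strategy for arbitrary $a$}\label{sec: tc}

Fix $q_0\ne0$, $T>0$ and $a\in\R$, and set
\[
S=G(a),\qquad L=\max\{2,4T\},\qquad M=2Le^{|a|T}.
\]
Since $1+2aS=e^{2aT}$, we have
\begin{equation}\label{eq: range}
0<1+2as\le e^{2|a|T}\quad\text{for } 0\le s\le S.
\end{equation}
Moreover $S\le Te^{2|a|T}$, $2|a|S\le e^{2|a|T}$ and $M^2\ge16e^{2|a|T}$, so
\begin{equation}\label{eq: short}
S/M^2<T\qquad\text{and}\qquad|a|S/M^2\le1/32.
\end{equation}
The strategy $\tc$ has two Epochs.

\medskip
\noindent\underline{Epoch 0 (Testing)}: Set $u=M$, so that the fuel spent by time $t$ is $s=M^2t$. From the observed positions, compute
\begin{equation}\label{eq: Y}
Y(M^2t)=M\Big(q(t)-q_0-a\int_0^tq(r)\,dr\Big).
\end{equation}
Let $\zeta$ be the first $s\in[0,S]$ at which $Y(s)^2=L^2(1+2as)$, and let $\zeta=S$ if there is none. The Epoch ends at time $\tau=\zeta/M^2$, which is less than $T$ by \eqref{eq: short}.

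\medskip
\noindent\underline{Epoch 1 (Control)}: On $[\tau,T]$ set $u=-kq$, where
\[
k=\begin{cases}Y(\zeta)/L&\text{if }\zeta<S,\\ 0&\text{if }\zeta=S.\end{cases}
\]

\medskip
Now fix $b\in\R$. By \eqref{eq: sde}, during Epoch 0 we have
\begin{equation}\label{eq: drift}
Y(s)=bs+B(s),
\end{equation}
where $B(s)=MW(s/M^2)$ is a standard Brownian motion. Thus $\zeta$ is a stopping time for $B$, and $\tau$ is a stopping time for $W$. As $Y$ is continuous and $Y(0)=0$,
\begin{equation}\label{eq: inside}
0<\zeta\le S\qquad\text{and}\qquad Y(s)^2\le L^2(1+2as)\quad\text{for }0\le s\le\zeta.
\end{equation}

In each Epoch, \eqref{eq: sde} is a linear integral equation, uniquely solvable for every $b$ and every continuous path of $W$. The resulting $q$ and $u$ are adapted, $q$ is continuous and $u$ is right-continuous, which gives (S.1). The rule that computes $u$ from the past of $q$ does not involve $b$, which gives (S.2). The bounds below give (S.3).

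We write $\cost_0$ and $\cost_1$ for the integrals of $q^2+u^2$ over the two Epochs, and we put $m=\E[\zeta]$.

\subsection{Performance during Epoch 0}

Let $Q=\max_{0\le t\le\tau}|q(t)|$. By \eqref{eq: range} and \eqref{eq: inside}, $|Y|\le M/2$ on $[0,\zeta]$. So \eqref{eq: Y} and \eqref{eq: short} give $Q\le|q_0|+\frac12+\frac1{32}Q$. Since $(|q_0|+\frac12)^2\le\frac54(1+q_0^2)$, it follows that
\begin{equation}\label{eq: Q}
Q^2\le2(1+q_0^2).
\end{equation}
We have $\cost_0\le(M^2+Q^2)\tau=(1+Q^2/M^2)\zeta$ and $M\ge4$, so
\begin{equation}\label{eq: cost0}
\E[\cost_0]\le2(1+q_0^2)\,m.
\end{equation}

Next we compare $m$ with the optimal cost. Because $\zeta$ is bounded, \eqref{eq: drift} and optional stopping give Wald's identity $\E[Y(\zeta)]=bm$. By \eqref{eq: inside},
\[
b^2m^2\le\E[Y(\zeta)^2]\le L^2(1+2am).
\]
Adding $a^2m^2$ and using $L^2\le L^4$, we get $\rho^2m^2\le(L^2+am)^2$, where $\rho=\sqrt{a^2+b^2}$. By \eqref{eq: range}, $am>-\frac12$, so $L^2+am$ is positive. Taking square roots gives $(\rho-a)m\le L^2$. Also $m\le S=G(a)$, and hence
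\[
\big(\rho-a+1/G(a)\big)\,m\le L^2+1.
\]
By Lemma \ref{lem: opt},
\begin{equation}\label{eq: m}
q_0^2\,m\le(L^2+1)\cdot\ecost_\op(b).
\end{equation}

\subsection{Performance during Epoch 1}

We claim that, for every outcome of the test,
\begin{equation}\label{eq: key}
(1+k^2)\,G(a-bk)\le\zeta\,e^{B(\zeta)^2/(4\zeta)}.
\end{equation}
If $\zeta=S$, then $k=0$ and the left side is $G(a)=\zeta$, so \eqref{eq: key} holds.

If $\zeta<S$, then $Y(\zeta)=Lk$, and the stopping rule says that $2a\zeta=k^2-1$. By \eqref{eq: drift},
\[
B(\zeta)^2=(Lk-b\zeta)^2\ge L^2k^2-2Lbk\zeta.
\]
These two facts, with $L\ge2$ and $L\ge4T$, give
\[
2(a-bk)\zeta\le(k^2-1)-Lk^2+\frac{B(\zeta)^2}{L}\le-(1+k^2)+\frac{B(\zeta)^2}{4T}.
\]
Multiplying by $t/\zeta$ and exponentiating, we find that
\[
e^{2(a-bk)t}\le e^{-(1+k^2)t/\zeta}\,e^{B(\zeta)^2/(4\zeta)}\quad\text{for }0\le t\le T.
\]
The first factor on the right has integral at most $\zeta/(1+k^2)$ over $[0,T]$. This proves \eqref{eq: key}.

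The random variables $\tau$, $k$ and $q(\tau)$ are $\cF_\tau$-measurable, and $W(\tau+\cdot)-W(\tau)$ is a Brownian motion independent of $\cF_\tau$. Remark \ref{rmk: gain} therefore gives
\[
\E[\cost_1\mid\cF_\tau]\le(q(\tau)^2+T)(1+k^2)\,G(a-bk).
\]
By \eqref{eq: Q}, $q(\tau)^2+T\le(2+T)(1+q_0^2)$. Taking expectations and applying \eqref{eq: key} and Lemma \ref{lem: ratio}, we obtain
\begin{equation}\label{eq: cost1}
\E[\cost_1]\le3(2+T)(1+q_0^2)\,m.
\end{equation}

\subsection{Combining the estimates}

By \eqref{eq: cost0}, \eqref{eq: cost1} and \eqref{eq: m},
\begin{align*}
\ecost(\tc,b)&\le(8+3T)(1+q_0^2)\,m\\
&\le(8+3T)(L^2+1)(1+q_0^{-2})\cdot\ecost_\op(b).
\end{align*}
Finally, $(8+3T)(L^2+1)\le(8+3T)(5+16T^2)\le48(1+T)^3$. Since $a$ and $b$ were arbitrary, Theorem \ref{thm: main} is proved. \qed

\begin{thebibliography}{99}

\bibitem{astrom} K.~J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}, Academic Press, 1970.

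\bibitem{breiman} L.~Breiman, First exit times from a square root boundary, in \emph{Proc. Fifth Berkeley Sympos. Math. Statist. and Probability}, Vol.~II, Part~2, Univ. California Press, 1967, 9--16.

\bibitem{carruth} J.~Carruth, A bounded regret strategy for linear dynamics with unknown control, arXiv:2311.13365, 2023.

\bibitem{almost} J.~Carruth, M.~F. Eggl, C.~Fefferman and C.~W. Rowley, Controlling unknown linear dynamics with almost optimal regret, \emph{Rev. Mat. Iberoam.} 41 (2025), 745--806.

\bibitem{range} J.~Carruth, M.~F. Eggl, C.~Fefferman and C.~W. Rowley, Optimal agnostic control of unknown linear dynamics in a bounded parameter range, \emph{Rev. Mat. Iberoam.} 41 (2025), 651--744.

\bibitem{bounded} J.~Carruth, M.~F. Eggl, C.~Fefferman, C.~W. Rowley and M.~Weber, Controlling unknown linear dynamics with bounded multiplicative regret, \emph{Rev. Mat. Iberoam.} 38 (2022), 2185--2216.

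\bibitem{gkl} A.~Garivier, E.~Kaufmann and T.~Lattimore, On explore-then-commit strategies, in \emph{Advances in Neural Information Processing Systems} 29, 2016; arXiv:1605.08988.

\bibitem{kmrs} A.~R. Karlin, M.~S. Manasse, L.~Rudolph and D.~D. Sleator, Competitive snoopy caching, \emph{Algorithmica} 3 (1988), 79--119.

\bibitem{kikuchi89} M.~Kikuchi, The best estimation of a ratio inequality for continuous martingales, \emph{S\'eminaire de Probabilit\'es} 23 (1989), 52--56.

\bibitem{kikuchi91} M.~Kikuchi, Improved ratio inequalities for martingales, \emph{Studia Math.} 99 (1991), 109--113.

\bibitem{shepp} L.~A. Shepp, A first passage problem for the Wiener process, \emph{Ann. Math. Statist.} 38 (1967), 1912--1914.

\bibitem{wald} A.~Wald, \emph{Sequential Analysis}, Wiley, 1947.

\end{thebibliography}

\end{document}
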